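# On the Distortion of Quantum Mutual Information Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical-quantum channel $X\to\mathbf F$ determines a curve $p(x)\mapsto I(X;\mathbf F)$, and bounding the dimension of an auxiliary quantum register amounts to reproducing such curves with smaller registers. Exact reproduction is known to be impossible in general. In this paper we ask for reproduction up to a multiplicative factor that holds at all input distributions. We construct channels of output dimension $d$, on $2^{O(d\log d)}$ letters, whose curves are at a factor $\Omega(d)$ from every classical curve. Conversely, we show that every channel of output dimension $d$ on $n$ letters is within a factor $O(\min\{d,\log^2 n\})$ of a classical channel with a continuous output. The worst-case factor is therefore $\Theta(d)$ when the alphabet is unrestricted. When instead the dimension is unrestricted, it lies between $\Omega(\log n/\log\log n)$ and $O(\log^2 n)$. As a consequence, a constant-factor approximation of our examples requires dimension $\Omega(d)$, even if classical storage is free.

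## 1 Introduction

Single-letter expressions in quantum information theory often contain an auxiliary register of unbounded dimension. Beigi and Gohari [1] related the question of bounding this dimension to the *mutual information curve*
$$I_{\mathbf F}(p)=I(X;\mathbf F),\qquad X\sim p,$$
of a classical-quantum (c-q) channel $X\to\mathbf F$. Using a Kochen-Specker set, they found a channel of output dimension four whose curve is not a limit of classical curves. They also asked whether, for a fixed input alphabet, the convex hull of the curves of dimension $d$ stops growing with $d$ [1, Problem 4].

Stav [2] recently showed that on three letters the hull grows at every step, even after closure and even when classical storage is free. The gap certified there at dimension $k$ is $\exp(-O(k^3\log k))$ nats, and the explicit examples have gaps of about $10^{-3}$ nats. Another separation from classical registers follows from Fanizza's violation of a conditional Zhang-Yeung inequality [3]. For squashed entanglement and related problems, optima that no finite dimension attains were found in [4, 5].

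These results exclude exact dimension bounds. They leave open the possibility that every quantum curve is within, say, a factor of two of a classical one.

### 1.1 Approximate dimension bounds

Let $X\to\mathbf F$ and $X\to\mathbf G$ have the same input alphabet. The *distortion* between their curves is the infimum of $\beta/\alpha$ over all $\alpha,\beta>0$ such that
$$\alpha I_{\mathbf F}(p)\le I_{\mathbf G}(p)\le\beta I_{\mathbf F}(p)\qquad\text{for all }p. \tag{1}$$

**Problem 1.** Given $X\to\mathbf F$, how small can the distortion be when $\mathbf G$ is classical? How small can it be when $\mathbf G$ has dimension $k<\dim\mathbf F$?

As in [1], the new register is prepared from $X$ and need not be obtainable from $\mathbf F$. Limitations on dimension reduction by physical operations, such as those of Harrow, Montanaro and Short [6], therefore do not apply.

We show that the worst-case answer to the first question is $\Theta(\dim\mathbf F)$ (Theorem 1). For the second question we obtain the lower bound $\Omega(\dim\mathbf F/k)$ (Theorem 2). We also show that on $n$ letters a classical register always achieves distortion $O(\log^2 n)$. In particular, no example on a fixed alphabet, such as those of [2], can give unbounded distortion.

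### 1.2 The tools

**The lower bound.** Near a vertex of the simplex, a curve records whether the support of one output lies in the support of another. A classical approximation must therefore respect certain orthogonality relations exactly. On a Boolean cube this is expensive, by a phenomenon going back to Frankl and Rödl [7] and used in communication complexity by Buhrman, Cleve and Wigderson [8]. One cube only gives $\Omega(d/\log d)$. We recover the logarithm by placing cubes of all sizes in a discrete torus and adding up their costs. Averaging over cubes in a torus is familiar from metric embedding theory [9].

**The upper bounds.** We output a Gaussian vector with covariance $\rho+t\mathbb 1$ for a random $t$. This is suggested by Virosztek's integral formula for the quantum Jensen-Shannon divergence [10]. Gaussian noise does not preserve supports, so we append one bit that restores them. The cost of this bit is controlled by Frenkel's formula for the relative entropy [11, 12]. For the bound in terms of $n$, we replace the Gaussian vector using Bourgain's embedding [13] and the exponential mechanism [14].

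### 1.3 Organization of the paper

Section 2 fixes notation. Section 3 states and proves the main theorem. Section 4 applies it to dimension bounds and to the optimization problem of [1]. Appendix A proves three lemmas, and Appendix B proves the bound in terms of $n$.

## 2 Notations

Logarithms are natural, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Input alphabets are finite. Quantum registers are finite dimensional and written in boldface. A classical output $C$ may take values in any measurable space. We write $\rho+t$ for $\rho+t\mathbb 1$. A *test* is an operator $0\le T\le\mathbb 1$.

If $\mathbf F$ has states $\rho_x$ and $\bar\rho=\sum_xp(x)\rho_x$, then for every state $\sigma$,
$$I_{\mathbf F}(p)=\sum_xp(x)D(\rho_x\|\bar\rho)\le\sum_xp(x)D(\rho_x\|\sigma). \tag{2}$$
The Jensen-Shannon divergence $J(\rho,\sigma)$ is the mutual information of $\rho$ and $\sigma$ taken with equal weights. For $\gamma\ge1$ let
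$$E_\gamma(\rho\|\sigma)=\operatorname{tr}(\rho-\gamma\sigma)_+=\max_T\operatorname{tr}T(\rho-\gamma\sigma).$$
Frenkel's formula [11], in the form of [12, Corollary 2.3], is
$$D(\rho\|\sigma)=\int_1^\infty\Big(\frac{E_\gamma(\rho\|\sigma)}{\gamma}+\frac{E_\gamma(\sigma\|\rho)}{\gamma^2}\Big)d\gamma. \tag{3}$$
For $\mu=(\rho+\sigma)/2$ we have $E_{2u/(1+u)}(\rho\|\mu)=E_u(\rho\|\sigma)/(1+u)$ and $E_{(1+u)/2}(\mu\|\rho)=E_u(\sigma\|\rho)/2$. Substituting these in (3) gives
$$J(\rho,\sigma)=\frac12\int_1^\infty\frac{E_\gamma(\rho\|\sigma)+E_\gamma(\sigma\|\rho)}{\gamma(1+\gamma)}\,d\gamma. \tag{4}$$

Formulas (2)–(4) also hold for probability measures $P,Q$ with densities $f,g$, where $E_\gamma(P\|Q)=\int(f-\gamma g)_+$. In that case we also use the standard bound
$$J(P,Q)\ge\frac14\int\frac{(f-g)^2}{f+g}\ge\frac12\Big(1-\int\sqrt{fg}\Big). \tag{5}$$

## 3 Quantum conditioning up to a factor

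**Theorem 1.** *There are absolute constants $c_1>0$ and $c_2\ge1$ with the following properties.*

*(a) For every $d\ge2$ there is a c-q channel $X\to\mathbf F$, with $\dim\mathbf F\le d$ and $|\mathcal X|\le2(2d)^{d/2}$, whose curve has distortion at least $c_1d$ from the curve of every classical channel.*

*(b) For every c-q channel with $\dim\mathbf F=d$ and $|\mathcal X|=n\ge2$ there is a classical channel $X\to C$ such that*
$$I_C(p)\le I_{\mathbf F}(p)\le c_2\min\{d,\log^2n\}\,I_C(p)\qquad\text{for all }p.$$

Repeating letters cannot decrease the distortion. So part (a) also gives, for every large $n$, a channel on $n$ letters with distortion $\Omega(\log n/\log\log n)$.

### 3.1 Proof of part (a) of Theorem 1

A nonzero curve has distortion at least one from any other curve, so we may assume that $d$ is large. Let $m$ be the largest even integer with $2m\le d$, and let $N=4m$. For $x\in\mathbb Z_N^m$ define
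$$|\psi_x\rangle=\frac1{\sqrt m}\sum_{j=1}^m|j\rangle\otimes\Big(\cos\frac{2\pi x_j}N\,|0\rangle+\sin\frac{2\pi x_j}N\,|1\rangle\Big)\in\mathbb C^{2m}.$$
The channel has two letters for each $x$, with states
$$\psi_x=|\psi_x\rangle\langle\psi_x|\qquad\text{and}\qquad\sigma_x=\frac{\mathbb 1-\psi_x}{2m-1}.$$

Suppose that a classical channel satisfies $\alpha I_{\mathbf F}\le I_C\le\beta I_{\mathbf F}$. Let $P_x$ and $Q_x$ be its output distributions on these two letters. Let $f_c(x)$ and $g_c(x)$ be their densities at the output $c$, with respect to a common dominating measure. Put $S_y=\{c:g_c(y)=0\}$.

**The curve determines the zeros.** Give weights $\epsilon$ and $1-\epsilon$ to two measures $P,Q$ with densities $f,g$. Their mutual information $I_\epsilon$ satisfies
$$\lim_{\epsilon\to0}\frac{I_\epsilon}{\epsilon\log(1/\epsilon)}=P(g=0). \tag{6}$$
Indeed, the term of $Q$ in (2) is at most $-\log(1-\epsilon)$. The term of $P$ is $-\epsilon\,\mathbb E_P\log(\epsilon+(1-\epsilon)g/f)$, and (6) follows by dominated convergence.

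Now give these weights to the letters $\psi_x$ and $\sigma_y$. Measuring $\{\psi_y,\mathbb 1-\psi_y\}$ and applying (6) shows that
$$I_{\mathbf F}\ge\big(\langle\psi_x|\psi_y\rangle^2-o(1)\big)\,\epsilon\log(1/\epsilon).$$
If $\langle\psi_x|\psi_y\rangle=0$, then (2) with $\sigma=\sigma_y$ gives $I_{\mathbf F}\le\epsilon\log(2m-1)$. Applying (6) to $P_x$ and $Q_y$, we conclude that
$$P_x(S_y)\ge\alpha\langle\psi_x|\psi_y\rangle^2,\qquad\text{and}\qquad P_x(S_y)=0\ \text{ if }\ \langle\psi_x|\psi_y\rangle=0. \tag{7}$$
After discarding a null set of outputs, we have $f_c(x)=0$ whenever $c\in S_y$ and $\langle\psi_x|\psi_y\rangle=0$.

**The cost of one cube.** The following lemma is proved in Appendix A. We write $z\sim z'$ for neighbors in $\{\pm1\}^m$, and we set $\gamma_0=1.01$.

**Lemma 1.** *Let $m$ be a sufficiently large even integer and let $f:\{\pm1\}^m\to[0,\infty)$. Call $w\in\{\pm1\}^m$ blocked if $f(z)=0$ for all $z$ with $\langle z,w\rangle=0$. Let $\pi(z)$ be the fraction of blocked vectors among the $w$ with $\langle z,w\rangle\ge m/10$. Then*
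$$\sum_zf(z)\pi(z)\le\frac{10}m\sum_z\sum_{z'\sim z}\big(f(z)-\gamma_0f(z')\big)_+.$$

Fix an integer $1\le r\le m$. For $a\in\mathbb Z_N^m$ and $z,w\in\{\pm1\}^m$,
$$\langle\psi_{a+rz}|\psi_{a+mw}\rangle=\frac1m\sum_j\cos\Big(\frac{\pi r}{2m}z_j-\frac\pi2w_j\Big)=\sin\Big(\frac{\pi r}{2m}\Big)\frac{\langle z,w\rangle}m. \tag{8}$$
Thus, if $c\in S_{a+mw}$, then $w$ is blocked for the function $z\mapsto f_c(a+rz)$. Define
$$\Phi_s(\gamma)=\mathbb E\,E_\gamma(P_x\|P_{x\pm se_j}),$$
where $x$, the coordinate $j$ and the sign are uniform and independent.

Apply Lemma 1 to $z\mapsto f_c(a+rz)$, divide by $2^m$, integrate over $c$, and average over $a$. The right side becomes $10\,\Phi_{2r}(\gamma_0)$. The left side is at least the average of $P_{a+rz}(S_{a+mw})$ over $a$ and over the pairs with $\langle z,w\rangle\ge m/10$. By (7), (8) and $\sin(\pi r/2m)\ge r/m$, we get
$$\Phi_{2r}(\gamma_0)\ge\frac{\alpha r^2}{1000\,m^2}. \tag{9}$$

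**Adding up the scales.** For real numbers $a_0,\dots,a_s$,
$$(a_0-\gamma^sa_s)_+\le\sum_{i=0}^{s-1}\gamma^i(a_i-\gamma a_{i+1})_+. \tag{10}$$
Put $\gamma_r=\gamma_0^{1/(2r)}$ for $r\ge1$. Applying (10) along a segment of length $2r$ gives $\Phi_{2r}(\gamma_0)\le2r\gamma_0\,\Phi_1(\gamma_r)$. By (9), $\Phi_1(\gamma_r)=\Omega(\alpha r/m^2)$ for $1\le r\le m$.

The function $\Phi_1$ is nonincreasing, and $\gamma_r-\gamma_{r+1}\ge\log\gamma_0/(2r(r+1))$. Hence (4) yields
$$\mathbb E\,J(P_x,P_{x+e_j})\ge\frac16\int_1^2\Phi_1(\gamma)\,d\gamma\ge\frac16\sum_{r=1}^m(\gamma_r-\gamma_{r+1})\Phi_1(\gamma_r)=\Omega\Big(\frac{\alpha\log m}{m^2}\Big).$$

On the quantum side, $\langle\psi_x|\psi_{x+e_j}\rangle=1-2\lambda$ with $\lambda=\sin^2(\pi/N)/m\le m^{-3}$. So $J(\psi_x,\psi_{x+e_j})$ is the binary entropy of $\lambda$, which is $O(m^{-3}\log m)$. Since $J(P_x,P_{x+e_j})\le\beta J(\psi_x,\psi_{x+e_j})$, we obtain $\beta/\alpha=\Omega(m)=\Omega(d)$. $\square$

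### 3.2 Proof of part (b) of Theorem 1

We assign a distribution $P_\rho$ to every state $\rho$ and use the channel $x\mapsto P_{\rho_x}$. The next lemma, proved in Appendix A, reduces the comparison of the curves to three conditions.

**Lemma 2.** *Let $K_1,K_2,B\ge1$, and suppose that:*

1. *$D(P_\rho\|P_\sigma)\le K_1D(\rho\|\sigma)$ for all states $\rho,\sigma$;*
2. *$J(\rho_x,\rho_{x'})\le K_2J(P_{\rho_x},P_{\rho_{x'}})$ for all letters $x,x'$;*
3. *for every test $T$ there is an event $S_T$ such that $\operatorname{tr}T\rho_x\le K_2P_{\rho_x}(S_T)\le B\operatorname{tr}T\rho_x$ for all $x$.*

*Then some classical channel satisfies $I_C\le I_{\mathbf F}\le(B+4)K_1K_2\,I_C$.*

**The construction.** The output is a triple $(t,U,\xi)$. The number $t$ is uniform on $(0,1]$. Given $t$, the variable $U$ has a distribution $R_{t,\rho}$, and the pair $(t,U)$ selects a closed set of tests $\mathcal T(t,U)$. Both will be specified below. Put
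$$\phi_t(a)=\min\{1,a/t\},\qquad h(\rho)=\min_{T\in\mathcal T(t,U)}\phi_t(\operatorname{tr}T\rho)^2,$$
with $h=1$ if the set is empty. The bit $\xi$ equals one with probability $h(\rho)/2$. For condition 3 we take
$$S_T=\{T\in\mathcal T(t,U),\ \xi=1\}.$$

The bit has bounded cost, whichever sets of tests are used. To state this, let $\kappa(a,b)=a\log(a/b)-a+b$ and
$$M_t(\rho,\sigma)=\sup_T\kappa\big(\phi_t(\operatorname{tr}T\rho)^2,\phi_t(\operatorname{tr}T\sigma)^2\big),$$
where the supremum is over all tests. Appendix A proves the following.

**Lemma 3.** *We have $\int_0^\infty M_t(\rho,\sigma)\,dt\le64D(\rho\|\sigma)$. Moreover, given $(t,U)$, the relative entropy between the distributions of $\xi$ under $\rho$ and under $\sigma$ is at most $\frac32M_t(\rho,\sigma)$.*

By the chain rule and data processing,
$$D(P_\rho\|P_\sigma)\le\int_0^1D(R_{t,\rho}\|R_{t,\sigma})\,dt+96D(\rho\|\sigma), \tag{11}$$
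$$J(P_\rho,P_\sigma)\ge\int_0^1J(R_{t,\rho},R_{t,\sigma})\,dt. \tag{12}$$

For the bound $O(d)$ we choose
$$U=(\rho+t)^{1/2}g,\qquad\mathcal T(t,U)=\{T:\langle U|T|U\rangle\ge32dt\},$$
where $g$ is a standard complex Gaussian vector in $\mathbb C^d$.

**Condition 1.** The relative entropy of the two Gaussians is
$$D(R_{t,\rho}\|R_{t,\sigma})=\operatorname{tr}(\sigma+t)^{-1}(\rho-\sigma)-\log\det(\rho+t)+\log\det(\sigma+t).$$
Assume that $D(\rho\|\sigma)<\infty$, and restrict to the support of $\sigma$. Integrate over $t\in(0,\infty)$. The terms at infinity vanish because $\operatorname{tr}\rho=\operatorname{tr}\sigma$. What remains is
$$-\operatorname{tr}(\rho-\sigma)\log\sigma+\operatorname{tr}\rho\log\rho-\operatorname{tr}\sigma\log\sigma=D(\rho\|\sigma).$$
So (11) gives $K_1=97$.

**Condition 2.** Let $\mu=(\rho+\sigma)/2$ and
$$L_t=\log\det(\mu+t)-\tfrac12\log\det(\rho+t)-\tfrac12\log\det(\sigma+t).$$
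The same integration gives $J(\rho,\sigma)=\int_0^\infty L_t\,dt$, which is the formula of [10]. The Bhattacharyya coefficient $\int\sqrt{fg}$ of the two Gaussians is $e^{-L_t}$. Put $\ell=\int_0^1\min\{1,L_t\}\,dt$. By (5) and (12), $J(P_\rho,P_\sigma)\ge\ell/4$.

It remains to bound $\int_0^\infty L_t\,dt$ in terms of $\ell$. Convexity of the trace of the inverse gives $-d/t\le\frac{d}{dt}L_t\le0$. The Hessian of $-\log\det$ gives
$$\frac{\|\rho-\sigma\|_2^2}{8(1+t)^2}\le L_t\le\frac{\|\rho-\sigma\|_2^2}{8t^2}.$$
Hence $L_1\le1/4$ and $\int_1^\infty L_t\,dt\le4L_1\le4\ell$.

If $L_{t_0}=1$ for some $t_0$, then $t_0\le\ell$, and $L_t\le1+d\log(t_0/t)$ for $t\le t_0$. This gives $\int_0^1L_t\,dt\le\ell+dt_0\le(d+1)\ell$. If there is no such $t_0$, that integral equals $\ell$. In both cases,
$$J(\rho,\sigma)\le(d+5)\ell\le4(d+5)\,J(P_\rho,P_\sigma).$$

**Condition 3.** Let $a=\operatorname{tr}T\rho$. Given $t$, the variable $Z=\langle U|T|U\rangle$ is a sum of independent unit exponentials, weighted by the eigenvalues of $T^{1/2}(\rho+t)T^{1/2}$. Thus
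$$a\le\mathbb EZ\le a+dt,\qquad\operatorname{Var}Z\le\min\{(\mathbb EZ)^2,\ 2a^2+2dt^2\}.$$

Suppose first that $t\le a/(64d)$. By the Paley-Zygmund inequality, $Z\ge a/2\ge32dt$ with probability at least $1/8$. By Markov's inequality, $\|g\|^2\le16d$ with probability at least $15/16$. On the latter event, every $T'\in\mathcal T(t,U)$ satisfies
$$32dt\le\langle U|T'|U\rangle\le16d\,(\operatorname{tr}T'\rho+t),$$
so $\operatorname{tr}T'\rho\ge t$ and $h(\rho)=1$. Therefore $S_T$ has probability at least $1/32$ for each such $t$, and
$$P_\rho(S_T)\ge\frac a{2048d}.$$

For the opposite bound, note that $h(\rho)\le\phi_t(a)^2$ whenever $T\in\mathcal T(t,U)$. If $t\ge a/d$, Chebyshev's inequality gives $\Pr[Z\ge32dt]\le a^2/(dt)^2+1/d$. Since $\int_0^\infty\phi_t(a)^2dt=2a$, we get
$$P_\rho(S_T)\le\frac12\Big(\frac ad+\int_{a/d}^\infty\frac{a^2}{d^2t^2}\,dt+\frac{2a}d\Big)=\frac{2a}d.$$

Lemma 2 now applies with $K_1=97$, $K_2=2048d$ and $B=4096$. This proves the bound $O(d)$. Appendix B makes a different choice of $U$ and $\mathcal T$, which proves the bound $O(\log^2n)$. $\square$

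## 4 Dimension bounds and the optimization problem

Following [2], say that $\mathbf G$ has *block size* $k$ if it consists of a finite classical flag $W$, whose distribution may depend on $x$, together with a register $\mathbf G_W$ of dimension at most $k$. Every convex combination of curves of dimension at most $k$ is the curve of such a register.

**Theorem 2.** *The curve of the channel in Theorem 1(a) has distortion at least $c_1d/(c_2k)$ from the curve of every register of block size $k$.*

**Proof:** Suppose that $\mathbf G$ satisfies (1). For each value $w$ of the flag, replace $\mathbf G_w$ by the classical output $C_w$ given by Theorem 1(b). Let $C=(W,C_W)$. The chain rule gives
$$I(X;\mathbf G)=I(X;W)+\sum_wp(w)\,I(X;\mathbf G_w|W=w),$$
and likewise for $C$. Hence $I_C\le I_{\mathbf G}\le c_2k\,I_C$. It follows that $\frac\alpha{c_2k}I_{\mathbf F}\le I_C\le\beta I_{\mathbf F}$, and Theorem 1(a) applies. $\square$

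We now turn to Problems 1 and 3 of [1]. Given a finite distribution $q(x,y,z)$ and a register with $\mathbf F-X-YZ$, their objective is
$$I(\mathbf F;Y)-I(\mathbf F;Z)=I(X;\mathbf F|Z)-I(X;\mathbf F|Y).$$
Let $V(q)$ be its maximum over classical registers. By quantization, continuous outputs do not increase this maximum. For classical $C$ we thus have $I(X;C|Z)\le I(X;C|Y)+V(q)$. The next theorem determines how far a quantum register can violate this inequality.

**Theorem 3.** *(a) For every $q$ with $|\mathcal X|=n\ge2$, and every $\mathbf F-X-YZ$ of dimension $d$,*
$$I(X;\mathbf F|Z)\le c_2\min\{d,\log^2n\}\,\big(I(X;\mathbf F|Y)+V(q)\big).$$

*(b) For every sufficiently large $d$ there are a finite distribution $q$ with $X$ uniform, and a register $\mathbf F-X-YZ$ of dimension at most $d$, such that*
$$I(X;\mathbf F|Z)>\tfrac12c_1d\,\big(I(X;\mathbf F|Y)+V(q)\big).$$

**Proof:** We have $I(X;\mathbf F|Z)=\sum_zq(z)I_{\mathbf F}(q(\cdot|z))$, and likewise for $Y$ and for classical registers. Part (a) follows by applying Theorem 1(b) to each term.

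For part (b) we use a separation argument, in the spirit of the minimax step in [1]. A classical channel on $n$ letters is described by the law $\nu$ of its posterior $\pi$ under the uniform input. Every law on the simplex with uniform barycenter arises in this way, and
$$I_C(p)=n\int\Big(\sum_xp(x)\pi_x\log\pi_x-\langle p,\pi\rangle\log\langle p,\pi\rangle\Big)d\nu(\pi).$$
The integrand is continuous. Hence the set $\Gamma$ of classical curves is convex, and it is compact under pointwise convergence.

Take $\mathbf F$ from Theorem 1(a), and let $K=c_1d/2\ge1$. The set of functions $u$ with $I_{\mathbf F}/K\le u\le I_{\mathbf F}$ is compact, convex and disjoint from $\Gamma$. So the two sets are strictly separated by a functional
$$\Lambda(u)=\sum_ia_iu(p_i)-\sum_jb_ju(p_j'),$$
with finitely many distinct points and positive coefficients. Explicitly,
$$\max_\Gamma\Lambda<\frac1K\sum_ia_iI_{\mathbf F}(p_i)-\sum_jb_jI_{\mathbf F}(p'_j). \tag{13}$$

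Rescale so that $\sum_ia_i$ and $\sum_jb_j$ are at most $1/n$. Let $X$ be uniform, put $q(x,Z=i)=a_ip_i(x)$, and with the remaining probability let $Z$ reveal $X$. Define $Y$ in the same way from $b_j$ and $p'_j$, independently of $Z$ given $X$. Curves vanish at the vertices of the simplex. Therefore the two sums in (13) are $I(X;\mathbf F|Z)$ and $I(X;\mathbf F|Y)$, and $\max_\Gamma\Lambda=V(q)$. $\square$

## 5 Conclusion

We showed that the separation between quantum and classical mutual information curves grows linearly with the dimension in the worst case, and no faster. In terms of the number of letters it is at most polylogarithmic, whatever the dimension.

Three questions remain. The first is the exact order in $n$, between $\log n/\log\log n$ and $\log^2n$. The second is the worst-case distortion against block size $k\le d/2$, which our results place between $\Omega(d/k)$ and $O(d)$. The third concerns the input distributions. Our lower bound uses distributions on two letters, some of which give one letter a vanishing weight. Finitely many of them suffice in Theorem 3(b), but we have not determined the distortion when the nonzero probabilities are bounded below.

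# Appendix

## A Proofs of the lemmas

**Proof of Lemma 1:** Let $A$ be a connected component of the support of $f$, so that $f$ vanishes on the neighbors of $A$ outside $A$. Put
$$F=\sum_{z\in A}f(z),\qquad\mathcal D=\sum_{z\in A}\sum_{z'\sim z}\big(f(z)-\gamma_0f(z')\big)_+.$$
It suffices to prove $\sum_{z\in A}f(z)\pi(z)\le10\mathcal D/m$. Let $\mu$ be the uniform measure on the cube.

*Case 1: $\mu(A)\le e^{-m/8}$.* By the edge-isoperimetric inequality [15], at least $|A'|\log_2(1/\mu(A'))\ge|A'|m/8$ edges leave any nonempty $A'\subseteq A$. Integrating this over the level sets of $f$ in $A$ gives
$$\sum_{z\in A}\sum_{z'\sim z}\big(f(z)-f(z')\big)_+\ge mF/8.$$
The left side is at most $\mathcal D+(\gamma_0-1)mF$. So $\mathcal D\ge mF/10$, which suffices because $\pi\le1$.

*Case 2: $\mu(A)>e^{-m/8}$.* The number $\langle z,w\rangle$ is even, and it changes by two along an edge. If $w$ is blocked, it is nonzero on $A$ and therefore has constant sign there. Let $W$ be the set of blocked $w$ for which this sign is positive. Only these vectors contribute to $\pi$ on $A$, so we may assume that $W$ is nonempty.

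Every point of $-W$ is at Hamming distance more than $m/2$ from $A$. By the bounded differences inequality [16], the distance to $A$ deviates from its mean by at least $s$, in a given direction, with probability at most $e^{-2s^2/m}$. Since $\mu(A)>e^{-m/8}$, the mean is less than $m/4$. Hence $\mu(W)\le e^{-m/8}$.

By Stirling's formula, the set $\{w:\langle z,w\rangle\ge m/10\}$ has measure at least $e^{-m/100}$ for large $m$. Therefore $\pi(z)\le e^{-m/10}$ on $A$.

Next, for $z\in A$, walk to $-z$ by flipping the coordinates in order. Since $W$ is nonempty, $-z\notin A$, so the walk reaches a zero of $f$. Apply (10) up to the first such zero. Each directed edge belongs to at most one of these walks, so summing over $z$ gives $F\le\gamma_0^m\mathcal D$. Thus
$$\sum_{z\in A}f(z)\pi(z)\le e^{-m/10}e^{m/100}\,\mathcal D\le\frac{10}m\mathcal D.\qquad\square$$

**Proof of Lemma 2:** Write $P_x=P_{\rho_x}$ and $\bar P=\sum_xp(x)P_x$, and let $I_P$ be the curve of $x\mapsto P_x$. By (2) and condition 1,
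$$I_P(p)\le\sum_xp(x)D(P_x\|P_{\bar\rho})\le K_1I_{\mathbf F}(p).$$

For the reverse bound, expand each $D(\rho_x\|\bar\rho)$ by (3). Let $\gamma\ge B$, and let $T$ attain $E_\gamma(\rho_x\|\bar\rho)$. Condition 3 gives
$$E_\gamma(\rho_x\|\bar\rho)\le K_2\Big(P_x(S_T)-\frac\gamma B\bar P(S_T)\Big)\le K_2E_{\gamma/B}(P_x\|\bar P).$$
By the classical case of (3), it follows that
$$\int_B^\infty E_\gamma(\rho_x\|\bar\rho)\frac{d\gamma}\gamma\le K_2D(P_x\|\bar P).$$
These terms contribute at most $K_2I_P(p)$ in total.

For the remaining terms, let $e(\gamma)=\sum_{x,x'}p(x)p(x')E_\gamma(\rho_x\|\rho_{x'})$. Since $E_\gamma$ is convex in each argument, they contribute at most
$$\int_1^\infty e(\gamma)\Big(\frac{1_{\gamma\le B}}\gamma+\frac1{\gamma^2}\Big)d\gamma\le(B+3)\int_1^\infty\frac{e(\gamma)\,d\gamma}{\gamma(1+\gamma)}=(B+3)\sum_{x,x'}p(x)p(x')J(\rho_x,\rho_{x'}).$$
By (2), $J(P_x,P_{x'})\le\frac12D(P_x\|\bar P)+\frac12D(P_{x'}\|\bar P)$. Together with condition 2, this bounds the last expression by $(B+3)K_2I_P(p)$.

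Hence $I_{\mathbf F}\le(B+4)K_2I_P$. Erasing the output with probability $1-1/K_1$ gives the required channel. $\square$

**Proof of Lemma 3:** For $\gamma>1$ put $\theta=1-1/\gamma$ and
$$G_t(\gamma)=\theta\min\Big\{1,\frac{E_\gamma(\rho\|\sigma)}{\theta t}\Big\}^2.$$
Then $\int_0^\infty G_t(\gamma)\,dt=2E_\gamma(\rho\|\sigma)$. Define $\tilde G_t$ in the same way with $\rho$ and $\sigma$ exchanged. By (3), the first claim follows once we show that
$$M_t(\rho,\sigma)\le32\int_1^\infty\Big(\frac{G_t(\gamma)}\gamma+\frac{\tilde G_t(\gamma)}{\gamma^2}\Big)d\gamma. \tag{14}$$

Fix a test $T$, and let $u=\phi_t(\operatorname{tr}T\rho)$ and $v=\phi_t(\operatorname{tr}T\sigma)$. Then $u-\gamma v\le E_\gamma(\rho\|\sigma)/t$. This is trivial if $v=1$, and it follows from the definition of $E_\gamma$ otherwise.

Suppose that $u>v$, and write $u/v=e^s$, allowing $s=\infty$. For $\gamma\le e^{s/2}$ we have $u-\gamma v\ge\theta u$, so $G_t(\gamma)\ge\theta u^2$. With $\varphi(s)=s-1+e^{-s}$, this gives
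$$\int_1^\infty G_t(\gamma)\frac{d\gamma}\gamma\ge u^2\varphi(s/2).$$
The function $\varphi(s)/s^2=\int_0^1(1-\tau)e^{-s\tau}d\tau$ is decreasing. Hence $\kappa(u^2,v^2)=u^2\varphi(2s)\le16u^2\varphi(s/2)$.

Suppose that $u<v$, and write $v/u=e^s$. In the same way, $\tilde G_t(\gamma)\ge\theta v^2$ for $\gamma\le e^{s/2}$. Since $d\theta=d\gamma/\gamma^2$,
$$\int_1^\infty\tilde G_t(\gamma)\frac{d\gamma}{\gamma^2}\ge\frac{v^2}2(1-e^{-s/2})^2.$$
On the other hand, $\kappa(a,b)\le(a-b)^2/b$ gives
$$\kappa(u^2,v^2)\le v^2(1-e^{-2s})^2\le16v^2(1-e^{-s/2})^2.$$
The two cases prove (14).

For the second claim, write $h=h(\rho)$ and $h'=h(\sigma)$. If $h\ne h'$, choose a test in $\mathcal T(t,U)$ that attains the smaller of the two minima. Evaluating this test on the other state gives a value at least as large as the larger minimum. Since $\kappa$ grows as its larger argument increases, $\kappa(h,h')\le M_t(\rho,\sigma)$.

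The relative entropy of the two bits is
$$\kappa\Big(\frac h2,\frac{h'}2\Big)+\kappa\Big(1-\frac h2,1-\frac{h'}2\Big)\le\frac12\kappa(h,h')+\frac12(h-h')^2\le\frac32\kappa(h,h').$$
The last step uses $(h-h')^2\le2\kappa(h,h')$ for $h,h'\in[0,1]$. $\square$

## B The bound in terms of the alphabet size

For $t>0$ define a pseudometric on states by
$$\delta_t(\rho,\sigma)=\max_T\big|\phi_t(\operatorname{tr}T\rho)-\phi_t(\operatorname{tr}T\sigma)\big|\le1.$$

**Lemma 4.** $J(\rho,\sigma)\le\int_0^1\delta_t(\rho,\sigma)^2\,dt\le64D(\rho\|\sigma)$.

**Proof:** The second inequality follows from Lemma 3, since $(u-v)^2\le\kappa(u^2,v^2)$.

For the first, fix $\gamma>1$ with $E_\gamma(\rho\|\sigma)>0$, and let $\theta=1-1/\gamma$. Let $T$ attain $E_\gamma(\rho\|\sigma)$, and put $a=\operatorname{tr}T\rho$ and $a'=\operatorname{tr}T\sigma$. For $t\le a$, the test $(t/a)T$ gives $\delta_t\ge1-a'/a\ge\theta$. For $t>a$, the test $T$ gives $\delta_t\ge(a-a')/t\ge E_\gamma(\rho\|\sigma)/t$.

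So $\delta_t\ge\theta$ for all $t\le E_\gamma(\rho\|\sigma)/\theta$, and therefore
$$\int_0^\infty\delta_t^2\,dt=\int_0^12\theta\,\big|\{t:\delta_t\ge\theta\}\big|\,d\theta\ge2\int_1^\infty E_\gamma(\rho\|\sigma)\frac{d\gamma}{\gamma^2}.$$
The same holds with $\rho$ and $\sigma$ exchanged. By (4), $J(\rho,\sigma)\le\frac12\int_0^\infty\delta_t^2\,dt$.

Finally, $\delta_t=\delta_1/t$ for $t\ge1$, while rescaling the test shows that $\delta_t\ge\delta_1$ for $t\le1$. Hence $\int_1^\infty\delta_t^2\,dt\le\int_0^1\delta_t^2\,dt$. $\square$

We use Bourgain's theorem in the following form ([13]; see [17, Section 15.7]). For a set $\mathcal X$ of size $n\ge2$, there are a number $b=O(\log n)$ and weights $\omega_A\ge0$ on its nonempty subsets, of total at most one, such that every pseudometric $\delta$ on $\mathcal X$ satisfies
$$\delta(x,x')^2\le b^2\sum_A\omega_A\big(\delta(x,A)-\delta(x',A)\big)^2.$$
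Define the vector
$$v_t(\rho)=\Big(b\sqrt{\omega_A}\,\min_{x\in A}\delta_t(\rho,\rho_x)\Big)_A.$$
Then $\|v_t(\rho)-v_t(\sigma)\|\le b\,\delta_t(\rho,\sigma)$ for all states. For the states of the channel we also have $\|v_t(\rho_x)-v_t(\rho_{x'})\|\ge\delta_t(\rho_x,\rho_{x'})$.

In the construction of Section 3.2, we now let $U=(U_1,U_2)$ have two independent parts:

- $U_1=v_t(\rho)+g$, where $g$ is a standard real Gaussian vector.
- $U_2$ is a letter, equal to $x$ with probability proportional to $e^{-\lambda\delta_t(\rho,\rho_x)}$, where $\lambda=4\log(2n)$.

We set $\mathcal T(t,U)=\{T:\operatorname{tr}T\rho_{U_2}\ge t/2\}$.

**Condition 1.** Write $\delta_t=\delta_t(\rho,\sigma)$. The part $U_1$ contributes at most $b^2\delta_t^2/2$ to $D(R_{t,\rho}\|R_{t,\sigma})$. The distribution of $U_2$ under $\sigma$ is obtained from that under $\rho$ by an exponential tilt with exponent in $[-\lambda\delta_t,\lambda\delta_t]$. By Hoeffding's lemma, it contributes at most $\lambda^2\delta_t^2/2$. So (11) and Lemma 4 give
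$$K_1=32(b^2+\lambda^2)+96=O(\log^2n).$$

**Condition 2.** For two letters, the Bhattacharyya coefficient of the distributions of $U_1$ is at most $e^{-\delta_t^2/8}$. By (5), their Jensen-Shannon divergence is at least $\delta_t^2/32$. Then (12) and Lemma 4 give
$$J(\rho_x,\rho_{x'})\le32\,J(P_{\rho_x},P_{\rho_{x'}}).$$

**Condition 3.** Let the input be $\rho_x$, and put $a=\operatorname{tr}T\rho_x$. As before, $P_{\rho_x}(S_T)\le\frac12\int_0^\infty\phi_t(a)^2dt=a$.

For the lower bound, $\delta_t(\rho_x,\rho_{U_2})\le1/4$ with probability at least $1-ne^{-\lambda/4}=1/2$. On this event, if $t\le a$, then $\phi_t(\operatorname{tr}T\rho_{U_2})\ge3/4$, so $T\in\mathcal T(t,U)$. Moreover, every $T'\in\mathcal T(t,U)$ has $\phi_t(\operatorname{tr}T'\rho_x)\ge1/4$, so $h(\rho_x)\ge1/16$. Hence $P_{\rho_x}(S_T)\ge a/64$.

Lemma 2 applies with $K_2=B=64$ and $K_1=O(\log^2n)$. This completes the proof of Theorem 1(b). $\square$
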